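# Pattern Avoidance beyond k-Catalan Sequences: Monotone Patterns of Any Length with One Weak Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k-Catalan numbers count the (k−1)-regular words that avoid a consistent pair of patterns of length three, such as 123 and 112. We extend this theorem to monotone patterns of every length. The number of r-regular words with no subsequence $a_1<\dots<a_g\le a_{g+1}<\dots<a_{p+2}$ does not depend on the position g of the weak inequality. We give an exact formula for this number, prove that it is P-recursive, and find its asymptotics. The formula still holds when a prefix and a suffix of the pattern are reversed, provided that the weak inequality is not inside a reversed block of length three or more. For length four we determine all consistent pairs that obey the formula for every r.

## 1 Introduction

A word over $[m]$ is *r-regular* if it has r copies of each letter. Let $\mathrm{Av}^r_m(\alpha,\beta)$ be the set of such words that avoid the patterns α and β. For example, $\mathrm{Av}^2_2(123,112)=\{1221,2121,2211\}$. Avoiding both 123 and 112 means having no subsequence $a_1\le a_2<a_3$. Williams calls a pair *consistent* when it weakens one inequality of a permutation pattern in this way.

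**The k-Catalan theorem** (Williams [21]). *If (α, β) is a consistent pair of length three, then $|\mathrm{Av}^r_m(\alpha,\beta)|=\frac1{rm+1}\binom{(r+1)m}{m}$, the k-Catalan number with k = r+1.*

Up to symmetry there are three such pairs. Kuba and Panholzer [16] had counted (132, 212), Bruner [6] had counted (123, 122) and (132, 122), and Defant and Kravitz [8] had counted (231, 221), which is the reverse of the last pair. Laudone [17] recently found the same numbers for canon permutations.

Longer monotone patterns are well understood when all the inequalities are strict. Gessel [11] and Regev [19] found the exact and asymptotic counts for permutations. Ekhad and Zeilberger [10], Chapuy [7] and Balogh [3] extended these results to regular words, using the RSK correspondence. For pairs of patterns, Jelínek, Mansour, Ramírez and Shattuck [14] classified the content-preserving equivalences in lengths (3,3) and (3,4). Guo, Krattenthaler and Zhang [12] found equivalences between certain longer consistent pairs, without counting the words.

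We prove a common generalization of the k-Catalan theorem and the enumeration of permutations avoiding $12\cdots(p+2)$. We know of no earlier formula for these words with r ≥ 2 and patterns of length four or more, even for (1234, 1123).

## 2 Generalizing the k-Catalan Theorem

### Consistent pairs of any length

Let p ≥ 1, let α be a permutation of $[p+2]$, and choose a *gap* $g\in[p+1]$. Form β by subtracting 1 from every entry of α that exceeds g. We call (α, β) a *consistent pair*. A word contains α or β exactly when it has a subsequence $a_{\alpha_1}\cdots a_{\alpha_{p+2}}$ with
$$a_1<\dots<a_g\le a_{g+1}<\dots<a_{p+2}.\tag{1}$$

The pair is *admissible* if both of the following hold.

- Either α or its reverse is obtained from $12\cdots(p+2)$ by reversing two disjoint nonempty blocks, a prefix and a suffix. Blocks of length one are allowed.
- The values g and g+1 do not lie together in one of these blocks of length three or more.

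Every consistent pair of length three is admissible, and so is every consistent pair with α monotone. The admissible pairs of length four are the 14 below and their reverses.

| α | 1234 | 2134 | 1243 | 2143 | 3214 | 1432 |
|---|---|---|---|---|---|---|
| β for g = 1 | 1123 | 1123 | 1132 | 1132 | – | 1321 |
| β for g = 2 | 1223 | 2123 | 1232 | 2132 | – | – |
| β for g = 3 | 1233 | 2133 | 1233 | 2133 | 3213 | – |

### Results

Let $h_j$ be the complete homogeneous symmetric polynomial of degree j in $x_1,\dots,x_p$, with $h_j=0$ for j < 0. Put $\partial_i=\partial/\partial x_i$ and
$$\sigma=\frac1{x_1}+\dots+\frac1{x_p}+\frac1y .$$
The operator CT takes the constant term first in y and then in the $x_i$. In all our uses, the first step leaves a Laurent polynomial in the $x_i$.

**Theorem 1.** *Let (α, β) be an admissible pair of length p+2. For all r ≥ 1 and m ≥ 0, the number $|\mathrm{Av}^r_m(\alpha,\beta)|$ equals*
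$$C_{p,r}(m)=\mathrm{CT}\left[\sigma^{rm}\,(h_r+yh_{r-1})^m\prod_{1\le i<j\le p}\Big(1-\frac{x_i}{x_j}\Big)\prod_{i=1}^p\Big(1-\frac{x_i\partial_ih_r}{yh_{r-1}}\Big)\right].$$

For p = 1 this is $\binom{(r+1)m}{m}-r\binom{(r+1)m}{m-1}$, the k-Catalan number. For r = 1 it counts the permutations avoiding $12\cdots(p+2)$. For p = r = 2 the sequence begins 1, 1, 6, 71, 1156, 22738.

We prove a stronger statement that allows unequal multiplicities. Let $\omega_1,\dots,\omega_r$ be indeterminates. A word over $[m]$ in which each letter i occurs $n_i\in[r]$ times has *weight* $\omega_{n_1}\cdots\omega_{n_m}$. All other words have weight 0. Put
$$H_a=\sum_{j=1}^r\omega_jh_{j-a},\qquad b=yH_1,\qquad c=H_0+b,\qquad W=\prod_{i<j}\Big(1-\frac{x_i}{x_j}\Big)\prod_{i}\Big(1-\frac{x_i\partial_iH_0}{b}\Big).$$

**Theorem 2.** *For an admissible pair of length p+2, the words of length n over $[m]$ that avoid the pair have total weight $\mathrm{CT}[\sigma^nc^mW]$.*

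Theorem 1 is the case in which n = rm, $\omega_r=1$, and the other weights are 0.

**Theorem 3.** *For fixed p, r ≥ 1, the sequence $C_{p,r}(m)$ is P-recursive. As m → ∞,*
$$C_{p,r}(m)\sim\frac{\sqrt{p+1}\;1!\,2!\cdots p!}{(2\pi)^{p/2}}\Big(\frac{r+p}{p+1}\Big)^{p+1}\frac{\gamma^m}{(\lambda m)^{p(p+2)/2}},$$
*where*
$$\gamma=\binom{r+p}{r}\Big(\frac{p(r+p)}{r+p-1}\Big)^r,\qquad \lambda=\frac{r(r+2p-1)}{p(p+1)}.$$

**Theorem 4.** *A consistent pair of length four satisfies $|\mathrm{Av}^r_m(\alpha,\beta)|=C_{2,r}(m)$ for all r and m if and only if it is admissible.*

## 3 Proofs

### 3.1 General approach

The proof of Theorem 2 has two cases.

Case ① is $\alpha=12\cdots(p+2)$, and it contains the main work. We add letters in increasing order and record where the earliest chain of each length ends, as in Hammersley's process [1]. We then solve the resulting recurrence explicitly. The solution depends on g, but its value at the starting state does not.

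Three known ideas suggested the form of the solution: Schütz's determinant for the exclusion process [20], Edwards's use of coordinates relative to one distinguished particle [9], and orbit sums for walks with large steps [5]. No result from those papers is needed.

Case ② reverses the two end blocks. It adapts the Ferrers-shape argument of Backelin, West and Xin [2], which was carried over to words in [13, 14].

### 3.2 Roots and constant terms

Write $u_i=1/x_i$ and $v=1/y$, so that $\sigma=u_1+\dots+u_p+v$. We work in the ring
$$\mathcal S=\mathbb Q[\omega,\,x_1,\dots,x_p,\,u_1,\dots,u_p,\,v,\,b,\,b^{-1}].$$
For i ≥ 0, the constant term in y of $v^ib^j$ is $H_1^j$ if i = j, and is 0 otherwise. So CT is defined on $\mathcal S$. It is unchanged when the $x_i$ are permuted. Define
$$L(F)=\mathrm{CT}[WF]\in\mathbb Q[\omega].$$
We apply L to power series coefficient by coefficient. Next define
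$$Q(z)=1-\frac1b\sum_{a=1}^rH_az^{-a},\qquad M(z)=Q(z)\prod_{i=1}^p(z-u_i),$$
$$\Omega(z)=\sum_{j=1}^r\omega_jz^{-j},\qquad \eta=\frac{(-1)^pu_1\cdots u_p}{b}.$$
Since $x_i\partial_ih_j=\sum_{a\ge1}h_{j-a}x_i^a$, we have
$$W=\prod_{i<j}(u_i-u_j)\prod_iu_i^{\,i-p}\prod_iQ(u_i).\tag{2}$$

The first lemma says that any p roots of M can play the role of $u_1,\dots,u_p$.

**Lemma 5.**

(a) *$M(z)=z^p+\mu_1z^{p-1}+\dots+\mu_p-\eta\,\Omega(z)$, where the $\mu_i\in\mathcal S$ are symmetric in $x_1,\dots,x_p$, $\mu_1=-\sigma$, and $\mu_p=\eta c$.*

(b) *M has p+r distinct nonzero roots in an algebraic closure of $\mathbb Q(\omega,x,y)$.*

(c) *Let $u'_1,\dots,u'_p$ be any p of these roots. Put $H'_a=H_a(1/u'_1,\dots,1/u'_p)$, $v'=\sigma-\sum u'_i$ and $b'=b\prod(u'_i/u_i)$. Then $H'_0+b'=c$ and $H'_1=b'v'$.*

*Proof.* (a) Write O(z) for a series with only positive powers of z. For arbitrary values of c and the $x_i$,
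$$\frac{c-\Omega(z)}{\prod_i(1-zx_i)}=c-\sum_{a=0}^rH_az^{-a}+O(z).\tag{3}$$
For our values, the right side is $bQ(z)+O(z)$. Also $\prod(z-u_i)=\eta b\prod(1-zx_i)$. Hence $M=\eta(c-\Omega)+O(z)$. The two leading coefficients come from $Q(z)=1-vz^{-1}+\cdots$.

(b) The elements $u_1,\dots,u_p,v$ are algebraically independent over $\mathbb Q(\omega)$, and they are algebraic over $\mathbb Q(\omega,\mu_1,\dots,\mu_p,\eta)$. So the $\omega_j$, the $\mu_i$ and η are algebraically independent. The monic polynomial $z^rM(z)$ therefore specializes to $z^{p+r}-1$. Hence its discriminant and its constant term are nonzero.

(c) The Laurent polynomial $\widetilde Q=M/\prod(z-u'_i)$ equals $1-v'z^{-1}$ plus lower powers of z. We have $\prod(z-u'_i)=\eta b'\prod(1-z/u'_i)$. So (a) and (3) give
$$b'\widetilde Q=c-\sum_a H'_az^{-a}+O(z).$$
Compare the coefficients of $z^0$ and $z^{-1}$. ∎

The second lemma will remove the boundary terms of the recurrence.

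**Lemma 6.** *Let $F\in\mathcal S$.*

(a) *If F lies in the subring generated by the listed generators of $\mathcal S$ other than $u_1$, then $L(x_1F)=0$.*

(b) *If 2 ≤ j ≤ p and F is symmetric in $x_{j-1},x_j$, then $L(x_jF)=0$.*

(c) *Let 1 ≤ ℓ ≤ p and 0 ≤ a ≤ p−ℓ. If $F\in\mathbb Q[\omega,c,\eta,\mu_1,\dots,\mu_p,u_1,\dots,u_{\ell-1}]$, then*
$$L\Big(\frac{b\,u_\ell^{\,a}}{u_{\ell+1}\cdots u_p}\,F\Big)=0 .$$

*Proof.* (a) The subring contains W. So the constant term in y of $x_1WF$ has only positive powers of $x_1$.

(b) By (2), $x_jWF$ is antisymmetric in $x_{j-1},x_j$.

(c) Both b and F are symmetric in $u_\ell,\dots,u_p$. Multiply the monomial in (2) by $u_\ell^a/(u_{\ell+1}\cdots u_p)$. The exponents of $u_\ell,\dots,u_p$ become
$$\ell-p+a,\quad \ell-p,\quad \ell-p+1,\ \dots,\ -1 .$$
If a < p−ℓ, two of these are equal, and the constant term vanishes by antisymmetry. If a = p−ℓ, they are a permutation of the original exponents, so the value is $\pm L(bF)$. It remains to show that L(bF) = 0.

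Let $K=\mathbb Q(\omega,u_1,\dots,u_{p-1})$ and $u=u_p$. The equations $M(u_i)=0$ for i < p form a Vandermonde system for $\mu_2,\dots,\mu_p$. So every $\mu_i$ lies in $K[\sigma,\eta]$. Since $c=\mu_p/\eta$, we get $F\in K[\sigma,\eta^{\pm1}]$. For i < p we also have
$$(u_i-u)\,Q(u_i)=M'(u_i)\Big/\prod_{j\ne i,p}(u_i-u_j)\ \in K[\sigma,\eta].$$
Finally, b is a K-multiple of $u/\eta$. By (2), bWF is therefore a K-linear combination of terms $u\,Q(u)\,\sigma^n\eta^{-j}$ with n ≥ 0 and $j\in\mathbb Z$.

Regard $\varphi=x_pH_1$ as a Laurent polynomial in u over K. The difference $H_0-\varphi$ does not involve $x_p$, so $x_p\partial_pH_0=-u\varphi'$. Since $b=u\varphi/v$, it follows that $Q(u)=1+v\varphi'/\varphi$ and that η is a nonzero K-multiple of $v/\varphi$. So it suffices to consider
$$u\,\big(1+v\varphi'/\varphi\big)(u+v)^n(\varphi/v)^j .$$
Its constant term in v is 0 for j < 0 and is $u^{n+1}$ for j = 0. For j ≥ 1 it is
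$$u\left[\binom nj u^{n-j}\varphi^j+\binom n{j-1}u^{n-j+1}\varphi^{j-1}\varphi'\right]=\frac1j\binom n{j-1}\,u\frac{d}{du}\big(u^{n-j+1}\varphi^j\big).$$
In each case the constant term in u is zero. ∎

### 3.3 Case ①: the increasing pattern

Let $\alpha=12\cdots(p+2)$. Reverse-complement preserves weights and exchanges the gaps 1 and p+1. So we may assume g ≥ 2. Put ℓ = g−1 ≥ 1 and q = p−ℓ.

**Thresholds.** Represent a word by labelled points in an interval (0, t), read from left to right. The points with a given letter form an increasing tuple, and we use Lebesgue measure on these tuples. Each word of length n then has measure $t^n/n!$.

A *j-chain* is a sequence of j points, from left to right, whose letters satisfy the first j−1 inequalities of (1). For 1 ≤ j ≤ p+1, let $\tau_j$ be the leftmost point at which a j-chain ends, or t if there is no j-chain. Put $\tau_0=0$.

Now add the points of a new largest letter, and call the new thresholds $\tau'_j$. For j ≠ g+1, a new point ends a j-chain exactly when it lies to the right of $\tau_{j-1}$. It ends a (g+1)-chain exactly when it lies to the right of $\tau'_g$. So the sets of new points that create no (p+2)-chain arise, each exactly once, from the following choices.

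- For each $j\in[p+1]\setminus\{g,g+1\}$, choose any finite subset of $(\tau_{j-1},\tau_j)$.
- For j = g, choose at most one point of $(\tau_{g-1},\tau_g)$.
- For j = g+1, if g ≤ p, choose any finite subset of $(\tau'_g,\tau_{g+1})$.

In each case, $\tau'_j$ is the least point chosen for j, or $\tau_j$ if none is chosen.

Mark each new point by a variable ξ. Choosing any finite subset of (A, B), or at most one point of it, corresponds respectively to the operators
$$I_{A,B}f=f(B)+\xi\int_A^Be^{\xi(B-\tau)}f(\tau)\,d\tau,\qquad I^\circ_{A,B}f=f(B)+\xi\int_A^Bf(\tau)\,d\tau .$$
Rename the thresholds as $(t_1,\dots,t_\ell,s,t_{\ell+1},\dots,t_p)$ and put $t_0=0$. Write $\langle F\rangle=\sum_{j=1}^r\omega_j[\xi^j]F$. Adding one letter corresponds to the operator
$$Tf=\Big\langle I_{t_0,t_1}\cdots I_{t_{\ell-1},t_\ell}\;I^\circ_{t_\ell,s}\;I_{s',t_{\ell+1}}I_{t_{\ell+1},t_{\ell+2}}\cdots I_{t_{p-1},t_p}\;f(t'_1,\dots,t'_\ell,s',t'_{\ell+1},\dots,t'_p)\Big\rangle .$$
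Here the jth operator acts on the jth argument of f, and the rightmost operator is applied first. There are q operators to the right of $I^\circ$. The same formula defines T on formal power series.

Let $A(m,n)$ be the total weight in Theorem 2. The empty word has all its thresholds equal to t, so
$$(T^m1)(t,\dots,t)=\sum_nA(m,n)\frac{t^n}{n!}.\tag{4}$$
We will repeatedly use the following identity, which comes from direct integration:
$$I_{A,B}\,e^{z\tau}=\frac{e^{zB}-(\xi/z)\,e^{\xi(B-A)}e^{zA}}{1-\xi/z}.\tag{5}$$

**The solution.** Put
$$N(z)=\frac{M(z)}{\prod_{i\le\ell}(z-u_i)}=Q(z)\prod_{i>\ell}(z-u_i),\qquad \sigma'=u_{\ell+1}+\dots+u_p+v .$$
Let Z be the set of the q+r roots of N. Define
$$\Psi=\det\left[\sum_{z\in Z}\frac{z^{\,q-1-i+j}\,e^{z(t_{\ell+j}-s)}}{N'(z)}\right]_{i,j=1}^q,\qquad \Phi=e^{\sigma's}\Psi,\qquad G=e^{u_1t_1+\dots+u_\ell t_\ell}\,\Phi .$$
When q = 0 we take Ψ = 1.

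Let $\nu_a=\sum_{z\in Z}z^a/N'(z)$. For a ≥ −r, the function $z^a/N(z)$ has no pole at 0. So $\nu_a$ is the coefficient of $z^{-1}$ in its expansion at infinity. Thus $\nu_a$ is a polynomial in the coefficients of N, and
$$\nu_a=0\quad(-r\le a\le q-2),\qquad \nu_{q-1}=1.\tag{6}$$
This gives three properties.

- **(P1)** The coefficients of Φ are symmetric in $x_1,\dots,x_\ell$ and lie in the subring of Lemma 6(a). This follows from the second expression for N.
- **(P2)** The coefficients of Ψ are polynomials of degree at most q in $u_\ell$ over $\mathbb Q[\omega,\eta,\mu_1,\dots,\mu_p,u_1,\dots,u_{\ell-1}]$. Indeed, $1/N=\prod_{i\le\ell}(z-u_i)/M$, so each matrix entry has degree at most 1.
- **(P3)** $G(t,\dots,t)=e^{\sigma t}$. By (6), the matrix is unitriangular at this point.

**Lemma 7.** *$T^m1=L(c^mG)$ for all m ≥ 0.*

*Proof.* First let m = 0. Neither W nor G involves positive powers of y, so taking the constant term in y sets v = 0 and Q = 1. Then W becomes $\prod_{i<j}(1-x_i/x_j)$, which has degree 0 and constant term 1. In G, the coefficient of a monomial of degree n becomes homogeneous of degree n in the $u_i$. Only n = 0 contributes, so L(G) = 1.

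It remains to prove that $T\,L(c^mG)=L(c^{m+1}G)$. The operator T commutes with L, so we may apply it to G.

*Step 1: the variables to the right of s.* By the Cauchy–Binet formula,
$$\Phi=\sum_JA_J\,e^{v_Js},\qquad v_J=\sigma'-\sum_{z\in J}z .$$
Here J runs over the q-element subsets of Z, and $A_J$ is a scalar multiple of $\det[z^je^{zt_{\ell+j}}]_{z\in J,\,j\in[q]}$.

For 0 ≤ j ≤ q, let $V_j$ be the column vector with entries
$$\sum_{z\in Z}\frac{z^{\,q-1-i+j}\,e^{z(t_{\ell+j}-s')}}{(1-\xi/z)\,N'(z)}\qquad(1\le i\le q),$$
where the exponential is replaced by 1 when j = 0. By (5), the last q operators in T turn the jth column of Ψ into $V_j-\xi E_jV_{j-1}$, for some scalar series $E_j$.

The ith entry of $V_0$ is $\sum_{a\ge0}\xi^a\nu_{q-1-i-a}$, which is divisible by $\xi^r$ by (6). So column operations reduce the determinant to $\det[V_1,\dots,V_q]$ modulo $\xi^{r+1}$.

Let R be the result of applying these q operators, and then $I^\circ$, to Φ. By Cauchy–Binet again,
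$$R\equiv\sum_JA_J\prod_{z\in J}\frac1{1-\xi/z}\Big(e^{v_Js}+\xi\int_{t_\ell}^se^{v_Js'}ds'\Big)\pmod{\xi^{r+1}}.\tag{7}$$
The coefficients of R are rational linear combinations of those of Φ, so they also satisfy (P1).

*Step 2: the variables to the left of s.* By (5), the first ℓ operators turn $e^{u_1t'_1+\dots+u_\ell t'_\ell}$ into
$$\prod_{j\le\ell}\frac1{1-\xi x_j}\;\prod_{j\le\ell}\Big(e^{u_jt_j}-\xi x_j\,e^{\xi(t_j-t_{j-1})}e^{u_jt_{j-1}}\Big).$$
Expand the second product, multiply by $c^mR$, and apply L. Consider a term that uses a second summand, and let j be the least index at which it does so.

If j = 1, the term vanishes by Lemma 6(a), because $t_0=0$. If j ≥ 2, the term contains the factor $x_je^{(u_{j-1}+u_j)t_{j-1}}$, and its other factors are symmetric in $x_{j-1},x_j$. So it vanishes by Lemma 6(b). Therefore
$$T\,L(c^mG)=L\Big(c^m\,e^{u_1t_1+\dots+u_\ell t_\ell}\,\Big\langle R\prod_{j\le\ell}(1-\xi x_j)^{-1}\Big\rangle\Big).\tag{8}$$

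*Step 3: the variable s.* For each J, apply Lemma 5(c) to the roots $\{u_1,\dots,u_\ell\}\cup J$. Then $v'=v_J$, and $b'$ equals $b_J=b\prod_{z\in J}z\,/\,(u_{\ell+1}\cdots u_p)$. By (7), the contribution of J to the bracket in (8) is $A_J$ times
$$H'_0\,e^{v_Js}+H'_1\int_{t_\ell}^se^{v_Js'}ds'=c\,e^{v_Js}-b_J\,e^{v_Jt_\ell}.$$
The first terms sum to cΦ, which contributes $L(c^{m+1}G)$ to (8).

For the second terms, note that differentiating $A_J$ once in each of $t_{\ell+1},\dots,t_p$ multiplies it by $\prod_{z\in J}z$. So their contribution to (8) is
$$-L\left(\frac{b\,c^m}{u_{\ell+1}\cdots u_p}\,\exp\Big(\sigma t_\ell+\sum_{i<\ell}u_i(t_i-t_\ell)\Big)\,\frac{\partial^q\Psi}{\partial t_{\ell+1}\cdots\partial t_p}\Big|_{s=t_\ell}\right).$$
This is zero by (P2) and Lemma 6(c), since $\sigma=-\mu_1$. ∎

Combining (4), Lemma 7 and (P3) gives $\sum_nA(m,n)t^n/n!=L(c^me^{\sigma t})$. Hence $A(m,n)=L(\sigma^nc^m)$, which proves Theorem 2 in Case ①.

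### 3.4 Case ②: reversed end blocks

We use a theorem of Krattenthaler [15], in the form stated in [12, Theorem 7]. Fix a Ferrers shape and its row sums, and consider the 0-1 fillings with one 1 in each column. Then as many of these fillings avoid $12\cdots a$ as avoid $a\cdots21$. Here an occurrence counts only if its bounding rectangle lies in the shape.

**Lemma 8.** *Let α consist of a block $\delta\in\{12\cdots a,\ a\cdots21\}$ followed by a fixed nonempty arrangement ρ of the larger values. Suppose that g ≥ a or that (a, g) = (2, 1). Then, for every fixed content, the number of words avoiding the consistent pair with gap g does not depend on δ.*

*Proof.* Draw a word in the grid of cells (position, letter). A *witness* for a cell (i, j) is an occurrence of ρ after position i whose letters all exceed j. If g = a, its letters need only be at least j. If g > a, the occurrence of ρ is read with its weak inequality. Call a cell *white* if it has a witness. The white cells form a Ferrers shape.

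If a witness for a cell has a white entry, then any witness for that entry is a later witness for the original cell. So a witness that starts as late as possible has no white entries.

Now rearrange the letters of the white entries among their positions, keeping them in white cells. Every white cell keeps a witness. Conversely, a witness in the new word is either an old witness or has an entry in an old white cell. In both cases the cell it witnesses was already white. So the white shape is unchanged.

The words therefore split into classes with the same white shape and the same non-white entries. Delete the columns of the non-white entries, and the rows with no white entry. Each class becomes the set of all fillings of a Ferrers shape with one 1 per column and prescribed row sums. A word contains α or β exactly when its filling contains δ, read with the weak inequality if g < a.

If g ≥ a, Krattenthaler's theorem applies to each class. If (a, g) = (2, 1), a class with a row sum above 1 has no avoiding filling for either δ. In the other classes the weak inequality has no effect, and the theorem applies again. ∎

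Now take any admissible pair. After reversing if necessary, α is the increasing pattern with a reversed prefix and a reversed suffix. Lemma 8 makes the prefix increasing. Reverse-complement then moves the suffix to the front and replaces g by p+2−g, while preserving weights and admissibility. A second use of Lemma 8 leads to Case ①. This proves Theorems 1 and 2. ∎

### 3.5 Proof of Theorem 3

Here $b=yh_{r-1}$ and $c=h_r+b$. Expand W as a polynomial of degree p in 1/b. Negative powers of b contribute nothing to CT. So we may replace each $c^mb^{-j}$ by
$$P_{m,j}=\sum_{i\ge j}\binom mi h_r^{m-i}b^{\,i-j}.$$
These polynomials satisfy $\sum_mP_{m,j}z^m=z^j(1-zh_r)^{-j}(1-zc)^{-1}$. Hence $\sum_mC_{p,r}(m)z^m$ is the constant term of a rational series with Laurent polynomial coefficients. A monomial substitution turns this constant term into a diagonal of a rational power series. Such diagonals are D-finite [18], which proves P-recursiveness.

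*Localization.* After this replacement, the expression under CT is a Laurent polynomial of degree 0. Set $x_1=1$ and average it over the torus
$$|x_2|=\dots=|x_p|=1,\qquad |y|=(r+p-1)/p .$$
A subscript 0 denotes the value at the positive real point of this torus. We have $c_0=\binom{r+p}r$ and $\sigma_0=p(r+p)/(r+p-1)$, so $c_0\sigma_0^r=\gamma$.

On the torus, $|P_{m,j}|\le c_0^mb_0^{-j}$, and $|\sigma|<\sigma_0$ except at the positive point. Near that point, $P_{m,j}-c^mb^{-j}=O\big(m^p(c_0-b_0)^m\big)$. So we may integrate $(c\sigma^r)^mW$ over any small neighbourhood of the positive point. The error is exponentially smaller than $\gamma^m$.

*A symmetric coordinate.* Put d = p+1. Replace y by a new variable $x_d$ near 1, defined by
$$b=B(x_d),\qquad B(z)=\sum_{a=1}^rh_{r-a}z^a .$$
The positive point corresponds to $x_d=1$. Write $\hat h_a=h_a(x_1,\dots,x_d)$ and $K_i=h_{r-1}(x_1,\dots,x_d,x_i)$. Then
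$$B(x_d)=x_d\hat h_{r-1},\qquad B(x_d)-B(x_i)=(x_d-x_i)K_i,\qquad B'(x_d)=K_d .$$
Consequently
$$Q(u_i)=\Big(1-\frac{x_i}{x_d}\Big)\frac{K_i}{\hat h_{r-1}},\qquad \frac{\partial\log y}{\partial\log x_d}=\frac{K_d}{\hat h_{r-1}},\qquad c=\hat h_r,\qquad \sigma=\sum_{i=1}^d\frac1{x_i}-\frac{\hat h_{r-2}}{\hat h_{r-1}} .$$
At the positive point each $K_i/\hat h_{r-1}$ equals (r+p)/(p+1). In particular, the change of variable is locally invertible. The integral becomes
$$\frac1{(2\pi \mathrm i)^p}\int(c\sigma^r)^m\prod_{1\le i<j\le d}\Big(1-\frac{x_i}{x_j}\Big)\prod_{i=1}^d\frac{K_i}{\hat h_{r-1}}\;\frac{dx_2\cdots dx_d}{x_2\cdots x_d}.\tag{9}$$
Both $c\sigma^r$ and the last product are symmetric in all d variables and homogeneous of degree 0.

*The quadratic term.* Let $x_j=e^{\zeta_j}$ with ζ real and $\sum\zeta_j=0$. The covariance of a uniform weak composition of a into d parts gives
$$\log\hat h_a=\log\binom{a+p}p+\frac{a(a+d)}{2d(d+1)}|\zeta|^2+O(|\zeta|^3).$$
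Substituting this into the formula for σ gives
$$\log\sigma=\log\sigma_0+\frac{2r+d^2-3}{2(d-1)d(d+1)}|\zeta|^2+O(|\zeta|^3).$$
By homogeneity and analyticity, for all small complex ζ with mean $\bar\zeta$,
$$\log(c\sigma^r)=\log\gamma+\frac\lambda2\sum_j(\zeta_j-\bar\zeta)^2+O(|\zeta|^3).\tag{10}$$

*The Gaussian integral.* The change of variable is real on real points. So the contour in (9) has the form $\zeta_j=\mathrm i\theta_j$ for j ≤ p and $\zeta_d=\mathrm i\theta_d+\varepsilon(\theta)$. Here $\theta_1=0$, and $\varepsilon(\theta)=O(|\theta|^2)$ is real. Choose the neighbourhood to be the set where all $|\theta_i-\theta_j|$ are below a small constant.

Deform the contour by scaling ε down to 0. By (10), $|c\sigma^r|$ stays uniformly below γ on the moving boundary. So the error is again exponentially small.

Now average over the permutations of $x_1,\dots,x_d$. This replaces $\prod_{i<j}(1-x_i/x_j)$ by $\frac1{d!}\prod_{i<j}|x_i-x_j|^2$. Scaling θ by $\sqrt m$ and using dominated convergence gives
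$$C_{p,r}(m)\sim\frac{\gamma^m}{d!\,(2\pi)^p}\Big(\frac{r+p}{p+1}\Big)^d\int_{\mathbb R^p}\prod_{i<j}(\theta_i-\theta_j)^2\,e^{-\frac{\lambda m}2\sum_j(\theta_j-\bar\theta)^2}\,d\theta_2\cdots d\theta_d .$$
By Mehta's Gaussian integral, the last integral equals $\sqrt d\,(2\pi)^{p/2}(\lambda m)^{-(d^2-1)/2}\,1!\,2!\cdots d!$. The theorem follows. ∎

### 3.6 Proof of Theorem 4

Admissible pairs are covered by Theorem 1. For the converse, the case r = 1 forces α to be Wilf-equivalent to 1234. By the known classification of patterns of length four [4, Chapter 4], α or its reverse is one of the six permutations in the table of Section 2. Up to reverse and complement, the pairs that remain to be excluded are (3214, 2113) and (3214, 2213). We compare them with (1234, 1123) for r = 2 and m = 4.

For each of these three pairs, call a word *good* if it avoids the two patterns obtained by deleting the last entries of α and β. Given a 2-regular word over [4], let π be its subword on {1, 2, 3}. The word avoids the pair exactly when π avoids β and the part of π before the last 4 is good. If that part has length j, the two 4s can be placed in j+1 ways. Hence
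$$|\mathrm{Av}^2_4(\alpha,\beta)|=\sum_{j=0}^6(j+1)(U_j-D_j).$$
Here $U_j$ counts the words π whose prefix of length j is good, and $D_j$ counts those among them that contain β.

Each $U_j$ is the same for the three pairs, as we see by reversing the prefix or complementing the word. Also $D_5=D_6=0$. By greedy matching, the number of words of given content that contain a fixed subsequence depends only on the content of that subsequence. After relabelling the letters if necessary, this gives $D_0=D_1=D_2=90-C_{2,2}(3)=19$ for all three pairs.

To find $D_3$, remove from these 19 words the ones whose first three letters are not good. A word counted by $D_4$ must end with the last two letters of β.

| pair | excluded prefixes (number of words) | $D_3$ | prefixes counted by $D_4$ | $D_4$ |
|---|---|---|---|---|
| (1234, 1123) | 123 (1), 112 (3), 113 (2) | 13 | 1321, 2131, 2311, 3121, 3211 | 5 |
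| (3214, 2113) | 321 (3), 211 (3), 322 (1) | 12 | 2123, 2132, 2213, 2231, 2312 | 5 |
| (3214, 2213) | 321 (1), 221 (3) | 15 | 1223, 1232, 1322, 2123, 2132, 2312, 3122 | 7 |

So the last two pairs give $C_{2,2}(4)+4$ and $C_{2,2}(4)-18$ words. Neither equals $C_{2,2}(4)$. ∎

## 4 Additional Observations

**The first new sequence.** For p = r = 2, set $x_1x_2=1$ and $Y=(x_1+x_2)^2$ in Theorem 1. Then $C_{2,2}(m)$ is obtained by expanding
$$Y^m\sum_{j=0}^m\binom{2m}j\left[\Big(\binom mj-2\binom m{j+1}\Big)(Y-1)^{m-j}+\binom m{j+2}(2Y+1)(Y-1)^{m-j-2}\right]$$
and replacing each $Y^i$ by the ith Catalan number. Its growth rate is 128/3, compared with 54 for 1234 alone [7].

**Words that are not regular.** Take r = n and all weights equal to 1 in Theorem 2. This shows that all admissible pairs of a given length are avoided by equally many words of length n that use every letter of $[m]$. Summing over alphabets shows that these pairs are Wilf-equivalent on m-ary words and on Cayley permutations.

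**Fixed content.** Theorem 2 sums over the rearrangements of the multiplicities, and this cannot be dropped. With multiplicities (2,1,1), there are 11 words avoiding (1234, 1123). With either (2,1,1) or (1,1,2), there are 12 avoiding (1234, 1223). So the independence of g does not follow from symmetries and content-preserving bijections such as those of Case ②.

**Two weak inequalities.** With two weak inequalities, their positions can matter. Of the six 2-regular words over [2], five avoid $a_1\le a_2<a_3\le a_4$, and all six avoid $a_1\le a_2\le a_3<a_4$.

**Open questions.** We have not proved the converse in Theorem 4 for lengths five and above. We also have no direct bijection between $\mathrm{Av}^r_m(1234,1123)$ and $\mathrm{Av}^r_m(1234,1223)$.
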